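# Rough Phase Kernels Accelerate Retrieval in Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A Modern Hopfield Network recalls a well-separated pattern in one update. The nonlinear phase kernels of Zhao and Tang lose this property, and we ask how much of it can be recovered. We characterize the kernels of every convergence order: order above three forces an affine feature map, and order above two forces an affine local field. Under the convexity condition that certifies energy descent, a sharp regularity threshold appears. If the feature map is finite-dimensional, or of class $C^{1,\alpha}$ with $\alpha>1/2$, superlinear retrieval leaves no margin advantage over an affine kernel. At $\alpha=1/2$ this obstruction disappears. An explicit Matérn correction reduces the retrieval time of the Sigmoidal Phase Hopfield Network (S-Hop) from $\Theta(d)$ to at most $\log_2 d+O(1)$ updates, with no loss of descent or margin. For uniform random phases, the optimal margin capacity of certified superlinear kernels jumps at the threshold from about $1.88^d$ to about $2.14^d$.

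## 1 Introduction

In a Modern Hopfield Network (MHN) [2], retrieval is complete as soon as the softmax selects one memory. Zhao and Tang [1] replace the dot product by a nonlinear phase kernel and derive an update from the resulting energy. For their S-Hop kernel, a convexity property certifies that this update never raises the energy.

Selecting the right memory no longer completes retrieval. Even with a single stored pattern, an S-Hop update leaves $7/8$ of a small error in a coordinate whose stored phase is zero. The analysis in [1] gives local linear convergence, while its main experiments allow one update. This suggests a question: *how fast can a nonlinear phase kernel retrieve, and must a fast kernel give up its descent certificate or its margins?*

We answer this question for feature maps into any Hilbert space, with no coordinate-wise structure assumed. The answer depends on regularity. Quadratic convergence requires the Jacobian of the feature map to be $1/2$-Hölder. Any higher Hölder exponent, together with the certificate, limits the margins to those of an affine kernel. Thus exactly one exponent is available to a certified, quadratically convergent kernel that improves on affine ones, and we construct such kernels.

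> **Contributions.**
> - We classify kernels by their order of convergence and obtain a sharp **cubic barrier** for nonlinear feature maps.
> - We prove **rigidity above $C^{1,1/2}$** and give an **acceleration procedure at $C^{1,1/2}$**, which is explicit and global for S-Hop.
> - We determine the **capacity on both sides of the threshold**. The upper bounds allow kernels trained on the memories, and the matching constructions need no training.

## 2 Related Work

**Retrieval Speed in Hopfield Networks.** One-update retrieval for the linear kernel is due to Ramsauer et al. [2], and sparse replacements for the softmax make it exact [5]. For certified kernels, the update of [1] is a concave-convex procedure (CCCP) [3]. The local rate of a CCCP is a ratio of Hessians [4], which accounts for the first-order criterion in our Lemma 1. Villatoro [6] proves an order barrier for the consistency of time discretizations of the linear-kernel flow, which is a different notion of order. We know of no earlier classification of kernels by retrieval order.

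**Margins and Capacity.** Wu et al. [7] enlarge margins by learning a linear feature map. Hu et al. [8] relate normalized features to spherical codes; such features have constant norm and lie outside the phase-kernel family. Lucibello and Mézard [9] compute typical-pattern thresholds for the identity map, and our lower bound for that map follows their large-deviation reasoning. Positive margin is also known as Fisher separability [10], and its extension to general half-spaces is studied in [11]. Our larger capacity constant is the convex-hull threshold of Dyer, Füredi and McDiarmid [12, 13]. We add a converse that is uniform over all trained affine maps, and a quadratically convergent kernel that attains the convex-hull threshold.

**Rigidity and Rough Embeddings.** De Lellis and Inauen [14] show that $C^{1,1/2}$ is critical for the Levi-Civita connection of an isometric immersion, in analogy with energy conservation for Euler flows [15]. Our rigidity theorem shares their mechanism of an error that is quadratic in the oscillation. It starts from a convexity inequality and concludes that the metric is constant. Our constructions borrow Nash's idea of filling a metric defect with small oscillations [16], Matérn covariances with warped inputs [18, 19], infinite-width ReLU features [20], and Chen's rectifying curves [17].

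## 3 Method

### 3.1 Phase Kernels and Margins

Let $\mathcal H$ be a real Hilbert space. For a $C^1$ map $F:\mathbb R^d\to\mathcal H$, write

$$
J=DF,\qquad K(x,y)=\langle F(x),F(y)\rangle,\qquad Q=\tfrac12\|F\|^2,\qquad h=\nabla Q=J^\top F .
$$

We call $F$ a *kernel* if its local field $h$ is $\mu$-strongly monotone and $L$-Lipschitz for some $0<\mu\le L$. Then $h$ is invertible. The kernel is of class $C^{1,\alpha}$ if $J$ is $\alpha$-Hölder on bounded sets. "Smooth" means $C^\infty$.

A scalar kernel $f:\mathbb R\to\mathcal H$, with $q=\frac12\|f\|^2$ and $K_f(t,u)=\langle f(t),f(u)\rangle$, defines the coordinate-wise kernel $F(x)=(f(x_1),\dots,f(x_d))$. The family in [1] has this form, with $f$ smooth and $\mathcal H=\mathbb R^2$. S-Hop is

$$
f(t)=(f_1(t),f_2(t))=\Big(\sqrt{t^2+\tanh t+1},\ \sqrt{t^2+1}\Big).
$$

Given memories $\psi_1,\dots,\psi_N\in\mathbb R^d$, the margin of memory $i$ is

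$$
\Delta_i=\min_{j\ne i}\big[K(\psi_i,\psi_i)-K(\psi_i,\psi_j)\big].
$$

### 3.2 Energy and Retrieval Dynamics

The energy and update of [1] are

$$
E(\varphi)=Q(\varphi)-\frac1\beta\log\sum_j e^{\beta K(\varphi,\psi_j)},\qquad
\Phi(\varphi)=h^{-1}\Big(\sum_j s_j\,\nabla_\varphi K(\varphi,\psi_j)\Big), \tag{1}
$$

where $(s_j)$ is the softmax of the logits $\beta K(\varphi,\psi_j)$. Only $K$ enters (1), so the features need not be computed.

A kernel is *certified* if $K(\cdot,y)$ is convex for every $y$. This is equivalent to convexity of the log-sum-exp term for every memory set: take $N=1$ in one direction, and use that log-sum-exp preserves convexity in the other. For a certified kernel, (1) is a CCCP and $E\circ\Phi\le E$. S-Hop is certified [1, Theorem 1].

### 3.3 Retrieval Order, Capacity, and Retrieval Time

When the softmax selects $\psi$, the update becomes

$$
\Phi_\psi(\varphi)=h^{-1}\big(J(\varphi)^\top F(\psi)\big).
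$$

The kernel has *order $p$* if $|\Phi_\psi(\varphi)-\psi|=O(|\varphi-\psi|^p)$. It is *superlinear* if this error is $o(|\varphi-\psi|)$. Both conditions are required uniformly for $\varphi,\psi$ in bounded sets.

For capacity, let $N=\lfloor e^{\gamma d}\rfloor$ memories be independent and uniform on $[-1,1]^d$, as in [1]. Let $\sigma(F)$ be the fraction with $\Delta_i>0$. A class of kernels has *capacity exponent* $\gamma_*$ if the following hold in probability as $d\to\infty$:

- For $0<\gamma<\gamma_*$, some kernels in the class, chosen before seeing the memories, have $\sigma(F)\to1$.
- For $\gamma>\gamma_*$, the supremum of $\sigma(F)$ over the whole class tends to $0$.

Let $U,V$ be independent and uniform on $[-1,1]$. Put $\Lambda(\theta)=\log\mathbb Ee^{\theta U}=\log(\sinh\theta/\theta)$, and let $\Lambda^*$ be its Legendre transform. The two exponents that occur are

$$
\gamma_{\rm lin}=\max_{\lambda\ge0}\Big[\frac\lambda3-\mathbb E\Lambda(\lambda U)\Big]\approx0.634,\qquad
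\gamma_{\rm hull}=\mathbb E\Lambda^*(U)\approx0.761. \tag{2}
$$

For retrieval time, fix a scalar kernel $f$ and $\beta>0$, and define

$$
\Gamma(f,\beta)=\max_{0\le s\le\beta}\ \mathbb E_U\Big[sK_f(U,U)-\log\mathbb E_V e^{sK_f(U,V)}\Big]. \tag{3}
$$

This is positive, since the derivative at $s=0$ is $\mathbb E\|f(U)-\mathbb Ef(U)\|^2$. At load $0<\gamma<\Gamma$, set $c=(\Gamma-\gamma)/5$ and fix a small radius $r>0$. The *retrieval time* $T_d$ is the least number of updates (1) that brings every query with $\|\varphi-\psi_1\|_\infty\le r$ within sup-distance $e^{-cd}$ of $\psi_1$.

### 3.4 Theoretical Guarantees

The appendices prove the following results.

- **Cubic barrier (Theorem 1).** For $p>1$, a kernel has order $p$ exactly when $\nabla^2Q=J^\top J$ and, on bounded sets,
$$
\|J(x)-J(y)\|^2+\|\nabla^2Q(x)-\nabla^2Q(y)\|=O(|x-y|^{p-1}). \tag{4}
$$
Order above $2$ forces $h$ to be affine, and order above $3$ forces $F$ to be affine. Every order in $(1,3]$ occurs.
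- **Rigidity (Theorem 2).** Suppose a certified superlinear kernel is finite-dimensional, or is $C^{1,\alpha}$ with $\alpha>1/2$. Then a single affine kernel has margins at least as large on every memory set.
- **Acceleration (Theorem 3).** Every smooth kernel with $\nabla_x^2K\succ0$ has an arbitrarily small $C^{1,1/2}$ perturbation of order $2$. The perturbation keeps $h$, lowers no margin, and keeps the certificate on any prescribed ball.
- **Capacity jump (Theorem 4).** Certified superlinear $C^{1,\alpha}$ kernels have capacity exponent $\gamma_{\rm lin}$ for $\alpha>1/2$ and $\gamma_{\rm hull}$ for $\alpha\le1/2$. No certified kernels, however slow, exceed $\gamma_{\rm hull}$.
- **Retrieval time (Theorem 5).** For the kernels of [1] that are not affine on $[-1,1]$, $T_d$ is $\Theta(d)$, $\log_2d+O(1)$, or $\log_3d+O(1)$. Those that are certified and have $\Gamma>\gamma_{\rm lin}$ need $\Theta(d)$ updates. A certified $C^{1,1/2}$ kernel achieves $\Gamma>\gamma_{\rm lin}$ with at most $\log_2d+O(1)$ updates.

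## 4 Instantiations

### 4.1 Accelerated S-Hop

For S-Hop, put $b=f_1f_1''+f_2f_2''$ and $z(t,u)=\int_u^t\sqrt{b(s)}\,ds$. The accelerated kernel is

$$
\widetilde K_f(t,u)=K_f(t,u)+\tfrac19\,(1+3|z|)\,e^{-3|z|}. \tag{5}
$$

Its derivative in $t$ gains the term $-\sqrt{b(t)}\,z\,e^{-3|z|}$. The inverse field $h^{-1}$ is unchanged, and an update still uses $O(Nd)$ scalar function evaluations.

This kernel is certified everywhere and has order $2$. With one stored memory, it is also at least as accurate as S-Hop after one update, in every coordinate and from every query.

### 4.2 Comparison of Kernels

Two smooth examples show the limits of Theorems 1 and 2. The *cone kernel* is

$$
f(t)=\frac{\big(1-t^2,\ 2t,\ \sqrt3\,(1+t^2)\big)}{2\sqrt{1+t^2}}. \tag{6}
$$

*Rotated S-Hop* is $R(\cos\vartheta,\sin\vartheta)$, where $R=\sqrt{f_1^2+f_2^2}$ and $\vartheta'=\sqrt{R''/R}$.

| Kernel | Regularity | Certified | Local field | Order | $T_d$ |
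|---|---|---|---|---|---|
| MHN | linear | yes | affine | exact | $1$ |
| S-Hop | smooth | yes | nonlinear | $1$ | $\Theta(d)$ |
| Cone kernel | smooth | yes | affine | $3$ | $\log_3d+O(1)$ |
| Rotated S-Hop | smooth | no | nonlinear | $2$ | $\log_2d+O(1)$ |
| **Accelerated S-Hop** | $C^{1,1/2}$ | yes | nonlinear | $2$ | $\le\log_2d+O(1)$ |

## 5 Discussion

A short calculation explains the threshold. For a smooth, certified, superlinear scalar kernel, the function $u\mapsto\langle f''(t),f(u)\rangle$ is nonnegative and vanishes at $u=t$. Its derivative $\langle f''(t),f'(t)\rangle$ therefore vanishes too, so $q''=\|f'\|^2$ is constant. Lemma 2 shows that, without smoothness, $q''$ can change only in proportion to the quadratic variation of $f'$. This variation is zero above Hölder exponent $1/2$.

Theorems 1 and 2 therefore determine the regularity of any certified kernel of order $2$ with a nonlinear local field. It lies in $C^{1,1/2}$, lies in no $C^{1,\alpha}$ with $\alpha>1/2$, and has infinitely many features. Among certified kernels with the S-Hop local field, (5) has the highest possible order, and the highest Hölder exponent possible at that order.

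## 6 Conclusion

Nonlinear phase kernels converge at most cubically, and at most quadratically if their margins improve on those of affine kernels. Quadratic convergence is compatible with certified descent and with the largest capacity that the certificate allows. This combination occurs exactly at regularity $C^{1,1/2}$.

### 6.1 Limitations

The results concern the update (1), and other solvers for the same energy may be faster. Order is required at every possible memory, which is stronger than requiring it only at the stored ones. Capacity is measured by positive margins for most memories. The kernel attaining $\gamma_{\rm hull}$ uses exponentially many ridge directions, and its constants depend on $d$. The coordinate-wise example in Theorem 5 has dimension-free constants, but we prove only that its gain is positive. We report no experiments.

## References

[1] Y. Zhao and Y. Tang. Phase kernel lifts capacity of dense associative memory. arXiv:2610.21493, 2026.

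[2] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[3] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation* 15, 2003.

[4] R. Salakhutdinov, S. Roweis, and Z. Ghahramani. On the convergence of bound optimization algorithms. *UAI*, 2003.

[5] S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Hopfield-Fenchel-Young networks: a unified framework for associative memory retrieval. *JMLR*, 2025.

[6] F. R. Villatoro. Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit. arXiv:2608.21304, 2026.

[7] D. Wu, J. Y.-C. Hu, T.-Y. Hsiao, and H. Liu. Uniform memory retrieval with larger capacity for modern Hopfield models. *ICML*, 2024.

[8] J. Y.-C. Hu, D. Wu, and H. Liu. Provably optimal memory capacity for modern Hopfield models: transformer-compatible dense associative memories as spherical codes. *NeurIPS*, 2024.

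[9] C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters* 132, 2024.

[10] B. Grechuk, A. N. Gorban, and I. Y. Tyukin. General stochastic separation theorems with optimal bounds. *Neural Networks* 138, 2021.

[11] B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

[12] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3, 1992.

[13] M. Pafis. Threshold for the expected measure of the convex hull of random points with independent coordinates. arXiv:2303.02465, 2023.

[14] C. De Lellis and D. Inauen. $C^{1,\alpha}$ isometric embeddings of polar caps. *Advances in Mathematics* 363, 2020.

[15] P. Constantin, W. E, and E. S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* 165, 1994.

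[16] J. Nash. $C^1$ isometric imbeddings, *Annals of Mathematics* 60, 1954; The imbedding problem for Riemannian manifolds, *Annals of Mathematics* 63, 1956.

[17] B.-Y. Chen. When does the position vector of a space curve always lie in its rectifying plane? *American Mathematical Monthly* 110, 2003.

[18] M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

[19] P. D. Sampson and P. Guttorp. Nonparametric estimation of nonstationary spatial covariance structure. *Journal of the American Statistical Association* 87, 1992.

[20] Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[21] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 2001.

[22] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

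# Appendix

## A Retrieval Order, Rigidity, and Acceleration

This part is deterministic. We classify the orders first, then prove rigidity above the critical exponent and construct accelerated kernels at it.

### A.1 Notation and Superlinear Retrieval

All $O(\cdot)$ and $o(\cdot)$ bounds in this part are uniform on bounded sets. Write $H=\nabla^2Q$ when it exists, and define the residual

$$
e(x,y)=J(x)^\top F(y)-h(y)=h(\Phi_y(x))-h(y).
$$

Since $\mu|\Phi_y(x)-y|\le|e(x,y)|\le L|\Phi_y(x)-y|$, the order can be read from $e$.

**Lemma 1 (Superlinear kernels).** *A kernel is superlinear if and only if $Q\in C^2$ and $H=J^\top J$.*

*Proof.* We have

$$
e(x,y)=J(x)^\top\big(F(y)-F(x)\big)-\big(h(y)-h(x)\big).
$$

The first term is $J(x)^\top J(x)(y-x)+o(|y-x|)$. Hence $e=o(|y-x|)$ exactly when $h$ has the continuous derivative $J^\top J$. ∎

For a smooth scalar kernel, the slope of $\Phi_u$ at $u$ is

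$$
\rho(u)=\frac{\langle f(u),f''(u)\rangle}{q''(u)}=1-\frac{\|f'(u)\|^2}{q''(u)}.
$$

The contraction assumption of [1] is $\sup|\rho|<1$, and superlinearity means $\rho\equiv0$. S-Hop has $\|f'(0)\|^2=1/4$ and $q''(0)=2$, so $\rho(0)=7/8$.

### A.2 Classification of Orders

**Theorem 1 (Cubic barrier).** *Let $p>1$. A kernel has order $p$ if and only if it is superlinear and satisfies (4). If $p>2$, then $h$ is affine. If $p>3$, then $F$ is affine. Every $p\in(1,3]$ is the largest order of some kernel, and the cone kernel (6) is certified and has order $3$.*

*Proof.* For a superlinear kernel, $D_ye(x,y)=J(x)^\top J(y)-J(y)^\top J(y)$. Thus, for every $w\in\mathbb R^d$,

$$
2\langle w,D_ye(x,y)w\rangle=w^\top\big(H(x)-H(y)\big)w-\big\|(J(x)-J(y))w\big\|^2. \tag{7}
$$

**Step 1: Order $p$ controls the Jacobian.** Put $\alpha=(p-1)/2$ and $S=F(x+v)-2F(x)+F(x-v)$. For every $y$,

$$
\langle S,F(y)\rangle=\int_0^1\big\langle e(x+sv,y)-e(x-sv,y),\,v\big\rangle\,ds .
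$$

Combining the cases $y=x+v,\ x,\ x-v$ with coefficients $1,-2,1$ gives $\|S\|^2=O(|v|^{p+1})$. So second differences of $F$ are $O(|v|^{1+\alpha})$.

Consecutive terms of the sequence $2^j(F(x+2^{-j}v)-F(x))$ therefore differ by $O(2^{-j\alpha}|v|^{1+\alpha})$. The sequence converges to $J(x)v$. Summing the differences gives

$$
\mathcal R(x,y):=F(y)-F(x)-J(x)(y-x)=O(|y-x|^{1+\alpha}).
$$

Now use the identity

$$
(J(x)-J(y))w=\mathcal R(y,y+w)-\mathcal R(x,y+w)+\mathcal R(x,y)
$$

with $|w|=|x-y|$. It yields $\|J(x)-J(y)\|=O(|x-y|^\alpha)$.

**Step 2: Order $p$ controls the Hessian.** Let $|w|=|x-x'|=r$. Integrate (7) over $y=x+sw$, $0\le s\le1$, once with first argument $x$ and once with first argument $x'$. In both cases the integrated left side is $O(r^{p+1})$ by assumption, and the Jacobian term is $O(r^{p+1})$ by Step 1. Subtracting cancels $H(y)$ and leaves

$$
w^\top(H(x)-H(x'))w=O(r^{p+1}).
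$$

Since $H$ is symmetric, (4) follows.

**Step 3: The converse.** Assume superlinearity and (4). Fix $x$ and let $g(v)=e(x,x+v)$, so that $g(0)=0$ and $Dg(0)=0$. Integrating (7) along a segment gives

$$
\langle g(v)-g(w),v-w\rangle=O(r^{p+1})\qquad(|v|,|w|\le r).
$$

Apply this to the pairs $(v,w)$, $(v,0)$ and $(w,0)$ to obtain

$$
\langle g(v),w\rangle+\langle g(w),v\rangle=O(r^{p+1}).
$$

Subtract twice the same estimate with $v/2$ in place of $v$, and maximize over $|w|\le r=|v|$. The result is $|g(v)-2g(v/2)|=O(|v|^p)$. Since $2^jg(2^{-j}v)\to0$ and $p>1$, telescoping gives $g(v)=O(|v|^p)$.

**Step 4: The barriers.** A map on $\mathbb R^d$ that is locally Hölder with exponent above $1$ is constant. By (4), this applies to $H$ when $p>2$ and to $J$ when $p>3$.

**Step 5: Examples.** Let $P$ be a $C^1$ unit-speed curve in a unit sphere, and set

$$
f(t)=\sqrt{1+t^2}\;P(\arctan t).
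$$

Then $q=(1+t^2)/2$ and $f'=(tP+P')/\sqrt{1+t^2}$, so $\|f'\|^2=1=q''$. For $0<\alpha<1$, take

$$
P=2^{-1/2}\big(e^{i\sqrt2\,a_1},e^{i\sqrt2\,a_2}\big)\in\mathbb C^2,\qquad (a_1'(s),a_2'(s))=(\cos|s|^\alpha,\ \sin|s|^\alpha).
$$

Then $f'$ has Hölder exponent exactly $\alpha$, so the largest order is $1+2\alpha$.

The choice $P(s)=\frac12(\cos2s,\sin2s,\sqrt3)$ gives (6), which is smooth, not affine, and of order $3$. It is certified because $f''=(1+t^2)^{-3/2}(P''+P)$ and

$$
\langle P''(s)+P(s),P(s')\rangle=\tfrac34\big(1-\cos2(s-s')\big)\ge0 .
$$

Applying these scalar kernels coordinate-wise gives examples in every dimension. ∎

### A.3 Rigidity of Certified Kernels

Restrict a kernel to a segment by writing $f(t)=F(x+tv)$ and $q(t)=Q(x+tv)$ for $0\le t\le1$. For an interval $I$, let $\omega(I)=\sup_{s,t\in I}\|f'(s)-f'(t)\|$.

**Lemma 2 (Quadratic variation bound).** *Suppose $F$ is certified and $Q\in C^2$. Let $b=q''-\|f'\|^2$ and $\varepsilon=\max_{[0,1]}|b|$. Divide $[0,1]$ into $n\ge2$ equal consecutive intervals $I_1,\dots,I_n$. Then*

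$$
\max_{[0,1]}q''-\int_0^1q''\ \le\ 3\sum_{j<n}\omega(I_j\cup I_{j+1})^2+6n\varepsilon. \tag{8}
$$

*Proof.* **One interval.** Let $t\ne u$ lie in an interval $I\subset[0,1]$. Convexity of $\langle f(\cdot),f(u)\rangle$ gives

$$
0\le\frac{\langle f'(t)-f'(u),f(u)\rangle}{t-u}=\frac1{t-u}\int_u^t\big[q''(s)-\langle f'(t),f'(s)\rangle\big]\,ds .
$$

Twice the integrand equals

$$
q''(s)-q''(t)+b(s)+b(t)+\|f'(t)-f'(s)\|^2 .
$$

So $q''(t)$ exceeds the average of $q''$ between $u$ and $t$ by at most $\omega(I)^2+2\varepsilon$. Take $u$ to be each endpoint of $I$, and weight the two bounds by $|t-u|$. This gives

$$
\max_Iq''\le\frac1{|I|}\int_Iq''+\omega(I)^2+2\varepsilon. \tag{9}
$$

**Chaining.** Let $a_j$ be the average of $q''$ on $I_j$, and put $\delta_j=\omega(I_j\cup I_{j+1})^2+2\varepsilon$. By (9),

$$
\max(a_j,a_{j+1})\le\tfrac12(a_j+a_{j+1})+\delta_j ,
$$

so $|a_j-a_{j+1}|\le2\delta_j$. Also $\max q''\le\max_ja_j+\max_j\delta_j$ and $\int_0^1q''\ge\min_ja_j$. The left side of (8) is therefore at most $3\sum_j\delta_j$. ∎

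**Theorem 2 (Rigidity above exponent $1/2$).** *Let $F$ be certified and superlinear. Assume that $F\in C^{1,\alpha}$ for some $\alpha>1/2$, or that $\dim\mathcal H<\infty$. Then $h(x)=Ax+a$ with $A\succ0$, and*

$$
K(x,x)-K(x,y)\le\langle h(x),x-y\rangle\qquad\text{for all }x,y. \tag{10}
$$

*The right side is the margin of the affine kernel $x\mapsto A^{1/2}x+A^{-1/2}a$. The same conclusions hold for every kernel of order above $2$, certified or not.*

*Proof.* **Vanishing quadratic variation.** By Lemma 1, $\varepsilon=0$ in (8). In the Hölder case, the sum in (8) is $O(n^{1-2\alpha})$ and tends to zero.

In the finite-dimensional case, choose a basis $F(y_1),\dots,F(y_D)$ of the span of the range of $F$. Each $\langle f'(t),F(y_m)\rangle$ is nondecreasing in $t$ by the certificate. Hence $f'$ has finite total variation. The sum in (8) is at most twice this variation times $\max_j\omega(I_j\cup I_{j+1})$, which tends to zero by continuity.

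In both cases $q''$ equals its average, so it is constant on every segment. Taking segments from the origin gives $Q(v)=Q(0)+\langle h(0),v\rangle+\frac12v^\top H(0)v$. For kernels of order above $2$, this follows from Theorem 1.

**Margins.** Since $J^\top J=A$, integration along a segment gives $\|F(x)-F(y)\|^2\le(x-y)^\top A(x-y)$. Therefore

$$
K(x,x)-K(x,y)=Q(x)-Q(y)+\tfrac12\|F(x)-F(y)\|^2\le\langle h(x),x-y\rangle. \qquad∎
$$

**Remark (Stability).** If $\|f''\|\le M$ and $\varepsilon>0$, choose $n=\lfloor M\sqrt{2/\varepsilon}\rfloor+2$ in (8). The right side is then at most $17M\sqrt\varepsilon+12\varepsilon$. Thus, at bounded curvature, a certified kernel with a small contraction factor has a nearly quadratic potential on each segment.

**Remark (The certificate is needed).** For S-Hop, $R=\|f\|$ satisfies $RR''=q''-(R')^2\ge q''-\|f'\|^2>0$. So rotated S-Hop is well defined and smooth. Its squared speed is $(R')^2+RR''=q''$, and it has order $2$ by Theorem 1. Its local field is not affine, so by Theorem 2 it is not certified.

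### A.4 Acceleration at the Critical Exponent

We use two classical facts.

- Every smooth Riemannian manifold has a smooth isometric embedding in some $\mathbb R^m$ [16].
- The Matérn function $\chi(z)=(1+|z|)e^{-|z|}$ is the characteristic function of the probability measure $\pi$ on $\mathbb R^m$ with density proportional to $(1+|\xi|^2)^{-(m+3)/2}$ [18].

For a smooth kernel, define the defect

$$
B(x)=H(x)-J(x)^\top J(x)=\nabla_x^2K(x,y)\big|_{y=x}.
$$

**Lemma 3 (Matérn correction).** *Let $F$ be a smooth kernel, and let $\Xi:\mathbb R^d\to\mathbb R^m$ be smooth with $D\Xi^\top D\Xi=B$. Write $z=\Xi(x)-\Xi(y)$. For every $\epsilon>0$, the function*

$$
K_\epsilon(x,y)=K(x,y)+\epsilon^2\chi(z/\epsilon)
$$

*comes from a $C^{1,1/2}$ kernel of order $2$, with the same local field and with margins no smaller.*

*Suppose also that for $x,y$ in a convex set $\Omega$,*

$$
\nabla_x^2K(x,y)\succeq e^{-C_1|z|}B(x),\qquad \sum_{l=1}^m z_l\nabla^2\Xi_l(x)\preceq C_2|z|\,B(x). \tag{11}
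$$

*If $\epsilon(C_1+C_2)\le1$, then $K_\epsilon(\cdot,y)$ is convex on $\Omega$ for every $y\in\Omega$. When $m=1$, it suffices that $\epsilon(C_1+C_2)\le2$.*

*Proof.* **Features.** Let $\Theta(z)\in L^2(\pi;\mathbb R^2)$ be the function $\xi\mapsto(\cos\langle\xi,z\rangle,\sin\langle\xi,z\rangle)$. Then $\|\Theta\|=1$ and $\langle\Theta(z),\Theta(z')\rangle=\chi(z-z')$. Since $\pi$ has a finite second moment, $\Theta$ is $C^1$ and

$$
D\Theta(z)^\top D\Theta(z')=-\nabla^2\chi(z-z').
$$

Direct differentiation gives

$$
\nabla\chi(z)=-e^{-|z|}z,\qquad -\nabla^2\chi(z)=e^{-|z|}\big(I-zz^\top/|z|\big).
$$

Hence $D\Theta^\top D\Theta=I$ and $\|D\Theta(z)-D\Theta(z')\|^2\le4|z-z'|$.

Set $F_\epsilon=F\oplus\epsilon\,\Theta(\Xi/\epsilon)$. Its potential is $Q+\epsilon^2/2$, so $h$ is unchanged. Its Jacobian is locally $1/2$-Hölder and satisfies $J_\epsilon^\top J_\epsilon=J^\top J+B=H$. Theorem 1 gives order $2$. Each pairwise margin increases by $\epsilon^2(1-\chi(z/\epsilon))\ge0$.

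**Convexity.** Put $r=|z|/\epsilon$ and $\hat z=z/|z|$. The chain rule gives

$$
\nabla_x^2K_\epsilon=\nabla_x^2K-e^{-r}\Big[D\Xi^\top\big(I-r\hat z\hat z^\top\big)D\Xi+\sum_lz_l\nabla^2\Xi_l\Big].
$$

The bracket is at most $(1+C_2|z|)B\preceq e^{C_2|z|}B$. Therefore

$$
\nabla_x^2K_\epsilon\succeq\big(e^{-C_1|z|}-e^{(C_2-1/\epsilon)|z|}\big)B\succeq0 .
$$

When $m=1$, the bracket is at most $(1-r+C_2|z|)B\preceq e^{-r+C_2|z|}B$. This replaces $1/\epsilon$ by $2/\epsilon$. ∎

**Theorem 3 (Acceleration).**

1. *Let $F$ be a smooth kernel with $\nabla_x^2K(x,y)\succ0$ for all $x,y$, and let $\Omega$ be a closed ball. For every small $\epsilon>0$, there is a $C^{1,1/2}$ kernel of order $2$ with $|K_\epsilon-K|\le\epsilon^2$. It has the same local field and no smaller margins, and $K_\epsilon(\cdot,y)$ is convex on $\Omega$ for $y\in\Omega$.*
2. *Accelerated S-Hop (5) has these properties with $\epsilon=1/3$ and $\Omega=\mathbb R$. Its single-memory update $\widetilde\Phi_u(t)$ lies between $u$ and the S-Hop update $\Phi_u(t)$, for all $t,u$.*

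*Proof.* **General kernels.** Let $\Xi$ be a smooth isometric embedding of $(\mathbb R^d,B)$. The second bound in (11) holds on $\Omega$ by compactness. For the first, note that $\log(v^\top\nabla_x^2K(x,y)v)$ is Lipschitz in $y\in\Omega$, uniformly over $x\in\Omega$ and unit vectors $v$. Also $|x-y|\le C|\Xi(x)-\Xi(y)|$ on $\Omega$, because $\Xi$ is an injective immersion. So Lemma 3 applies.

**Constants for S-Hop.** Take $\Xi'=\sqrt b$. By [1, Lemmas 3–5], $f_1''$ and $f_2''$ are nonnegative and $q''\le2.39$. For $l=1,2$ this gives

$$
b\ge f_2f_2''=\frac1{1+t^2},\qquad f_l^2\ge t^2+1-|t|\ge\frac{1+t^2}2,\qquad (f_l')^2\le q''\le2.39 .
$$

Hence $|f_l'|/f_l\le2.2\sqrt b$. Integrating yields $f_l(u)\ge e^{-2.2|z|}f_l(t)$, and so

$$
\partial_t^2K_f(t,u)=\sum_lf_l(u)f_l''(t)\ge e^{-2.2|z|}\,b(t).
$$

Thus $C_1=2.2$ is valid.

Next, $q'''=\operatorname{sech}^2t\,(3\tanh^2t-1)$, and

$$
(1+t^2)^{3/2}\le(1+t^2)(1+t^2/2)\le\tfrac32(1+t^2+t^4/3)\le\tfrac32\cosh^2t .
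$$

Therefore $|q'''|\le2\operatorname{sech}^2t\le3b^{3/2}$. The identity

$$
b'=q'''-2\sum_l(f_l'/f_l)\,f_lf_l''
$$

now gives $|b'|\le7.4\,b^{3/2}$, so $|\Xi''|\le3.7\,b$. Thus $C_2=3.7$ is valid, and $(C_1+C_2)/3\le2$.

**Comparison of updates.** The new residual is $e(t,u)-\sqrt{b(t)}\,z\,e^{-3|z|}$. The subtracted term has the sign of $t-u$. By convexity, the new residual also has that sign or is zero. It therefore lies between $0$ and $e(t,u)$, and $h^{-1}$ is increasing. ∎

**Remark (Descent along trajectories).** In part 1, $\|J_\epsilon\|^2\le L$, so every update satisfies $|h(\Phi(\varphi))|\le\sqrt L\max_j\|F_\epsilon(\psi_j)\|$. For bounded memories and initial queries, all iterates stay in one ball that does not depend on $\epsilon\le1$. Choosing $\Omega$ to contain this ball and the memories gives energy descent along every such trajectory.

## B Storage Capacity and Retrieval Time

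We now apply Appendix A to random memories. "With high probability" means with probability tending to one as $d\to\infty$.

### B.1 Probabilistic Tools

The function $\Lambda^*$ is even, continuous on $(-1,1)$, and increasing in $|u|$. It satisfies $\mathbb Ee^{\Lambda^*(U)/2}\le4$ [13, Proposition 2.6]. We use three further results.

- **Convex hulls** ([12]; see [13, Lemma 3.2 and Theorem 3.3]). If $0<\gamma'<\gamma$, then with high probability
$$
\Big\{x\in(-1,1)^d:\ \sum_k\Lambda^*(x_k)\le\gamma'd\Big\}\subset\operatorname{conv}\{\psi_1,\dots,\psi_N\}. \tag{12}
$$
- **Small balls** [21]. There is a universal $C_0$ such that, for every nonzero affine function $\ell$ and $X$ uniform on a convex body, $\mathbb P\big(|\ell(X)|\le\eta\,(\mathbb E\ell(X)^2)^{1/2}\big)\le C_0\eta$.
- **Uniform frequencies** [22]. For $\gamma>0$, with high probability the fraction of memories in a half-space is within $o(1)$ of its probability, simultaneously for all half-spaces.

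The function maximized in (2) is strictly concave. Its derivative decreases from $1/3$ to $-1/6$, so it has a unique maximizer $\lambda_*>0$. Put

$$
\tau(u)=\Lambda'(\lambda_*u),\qquad w(u)=u-\tau(u).
$$

On $[-1,1]$ we have $|\tau|\le\tau(1)<1$ and $|w|\le1$. Oddness, optimality of $\lambda_*$, and Legendre duality give

$$
\mathbb Ew(U)=0,\qquad\mathbb E[Uw(U)]=0,\qquad\mathbb E\Lambda^*(\tau(U))=\gamma_{\rm lin}. \tag{13}
$$

Finally, $\lambda_*u^2-\Lambda(\lambda_*u)\le\Lambda^*(u)$, with equality only if $\tau(u)=u$. Equality fails near $\pm1$, so $\gamma_{\rm lin}<\gamma_{\rm hull}$.

### B.2 Trained Affine Kernels

**Lemma 4 (Uniform converse).** *If $\gamma>\gamma_{\rm lin}$, the supremum of $\sigma(F)$ over all affine kernels tends to $0$ in probability.*

*Proof.* Fix $\gamma'\in(\gamma_{\rm lin},\gamma)$ and work on the event (12). By (13), every small $\eta>0$ satisfies $\tau(1)+\eta<1$ and $\mathbb E\Lambda^*(|\tau(U)|+\eta)<\gamma'$. Call $x$ *regular* if

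$$
\sum_k\Lambda^*(|\tau(x_k)|+\eta)\le\gamma'd-2d^{3/4}\qquad\text{and}\qquad\max_k\Lambda^*(x_k)\le d^{1/4}.
$$

This property does not involve the kernel. With high probability, all but an $o(1)$ fraction of the memories are regular.

**Step 1: A necessary condition for positive margin.** An affine kernel has local field $h(x)=Ax+a$ and pairwise margins $\langle h(x),x-y\rangle$. Let $X$ be uniform on the cube, and put $r_k=(\mathbb Eh_k(X)^2)^{1/2}>0$. Rescale so that $\sum_kr_k=1$. Let $S$ index the $\lceil\sqrt d\rceil$ largest values $r_k$.

Call coordinate $k$ *good for $x$* if $|x_k|\le1-2\eta$ and $|h_k(x)|\ge\eta r_k$, and *bad* otherwise. Define a point $y$ by

$$
y_k=\eta\,\mathbf 1_{\{k\text{ good}\}}\operatorname{sign}h_k(x)+\begin{cases}x_k,&k\in S,\\ \tau(x_k),&k\notin S.\end{cases}
$$

If $x$ is regular and $d$ is large, each $k\in S$ contributes at most $d^{1/4}$ to $\sum_k\Lambda^*(y_k)$. The whole sum is then at most $\gamma'd$, so $y$ lies in the convex hull of the memories.

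If $x$ is also a memory with positive margin, it maximizes $\langle h(x),\cdot\rangle$ over that hull. Hence $\langle h(x),x-y\rangle\ge0$, which implies

$$
Y(x):=\sum_{k\notin S}h_k(x)\,w(x_k)\ \ge\ \eta^2\sum_{k\text{ good}}r_k .
$$

Thus every regular memory with positive margin satisfies

$$
\sum_{k\text{ bad}}r_k\ge\tfrac12\qquad\text{or}\qquad Y(x)\ge\tfrac12\eta^2. \tag{14}
$$

**Step 2: The first alternative.** By the small-ball and uniform-frequency bounds, coordinate $k$ is bad for at most a fraction $(C_0+2)\eta+o(1)$ of the memories. This holds simultaneously for all $k$, $A$ and $a$. By Markov's inequality, the first alternative in (14) holds for at most a fraction $2(C_0+2)\eta+o(1)$.

**Step 3: The second alternative.** For $k\ne l$, the polynomial $h_kh_l$ has degree at most two. Each of its monomials has degree at most one in $x_k$ or in $x_l$. By independence and (13),

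$$
\mathbb E\big[h_k(X)h_l(X)\,w(X_k)w(X_l)\big]=0 .
$$

Consequently,

$$
\mathbb EY(X)^2\le\sum_{k\notin S}r_k^2\le\max_{k\notin S}r_k\le d^{-1/2}.
$$

To transfer this bound to the sample, expand $Y$ in the $d^2+d$ functions $w(x_k)$ and $x_lw(x_k)$, each bounded by $1$. Since $r_k^2=a_k^2+\frac13\sum_lA_{kl}^2$, the absolute values of the coefficients sum to at most $\sqrt{1+3d}$.

By Hoeffding's inequality, with high probability the sample mean of every product of two such functions is within $N^{-1/3}$ of its expectation. Hence, simultaneously for all affine kernels,

$$
\frac1N\sum_iY(\psi_i)^2\le d^{-1/2}+(1+3d)N^{-1/3}=o(1).
$$

So the second alternative in (14) holds for an $o(1)$ fraction of the memories.

**Combining.** With high probability, $\sup_F\sigma(F)\le2(C_0+2)\eta+o(1)$. The constant $\eta$ is arbitrarily small. ∎

### B.3 The Capacity Jump

**Lemma 5 (ReLU kernels).** *Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^d$, let $I$ be a bounded interval, and let $\lambda,\nu>0$. Then*

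$$
K(x,y)=\lambda\langle x,y\rangle+\nu\sum_j\int_I(\ell_j(x)-t)_+\,(\ell_j(y)-t)_+\,dt
$$

*comes from a certified $C^{1,1/2}$ kernel of order $2$.*

*Proof.* Convexity in $x$ is immediate. The curve $s\mapsto(s-\cdot)_+$ in $L^2(I)$ has derivative $\mathbf 1_{(-\infty,s)}$, which is $1/2$-Hölder. Moreover,

$$
\frac{d^2}{ds^2}\,\frac12\int_I(s-t)_+^2\,dt=|I\cap(-\infty,s)|=\big\|\mathbf 1_{(-\infty,s)}\big\|_{L^2(I)}^2 ,
$$

and this function of $s$ is bounded and Lipschitz. Compose with each $\ell_j$, scale by $\sqrt\nu$, and append the features $\sqrt\lambda\,x$. Then $H=J^\top J\succeq\lambda I$ is bounded and Lipschitz, so Theorem 1 applies. ∎

**Theorem 4 (Capacity on both sides of the threshold).**

1. *The capacity exponent is $\gamma_{\rm lin}$ for each of these classes: certified superlinear $C^{1,\alpha}$ kernels with $1/2<\alpha\le1$; certified superlinear finite-dimensional kernels; and kernels of order above $2$.*
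2. *The capacity exponent is $\gamma_{\rm hull}$ for certified superlinear $C^{1,\alpha}$ kernels with $0<\alpha\le1/2$, and for the class of all certified kernels. It is attained by kernels of order $2$.*

*Proof.* For the lower bounds it suffices to prove $\mathbb P(\Delta_1>0)\to1$, because this probability equals $\mathbb E\sigma(F)$.

**Part 1.** The upper bound follows from Theorem 2 and Lemma 4. For the lower bound, take $F(x)=x$. Given $\psi_1$, the probability that $\langle\psi_1,\psi_j\rangle\ge|\psi_1|^2$ is at most

$$
\exp\Big(-\sum_k\big[\lambda_*\psi_{1k}^2-\Lambda(\lambda_*\psi_{1k})\big]\Big).
$$

With high probability this is $e^{-(\gamma_{\rm lin}+o(1))d}$. A union bound over $j$ finishes the argument.

**Part 2, upper bound.** For a certified kernel, $\Delta_i>0$ says that the convex function $K(\cdot,\psi_i)$ is larger at $\psi_i$ than at every other memory. So $\psi_i$ is a vertex of the convex hull.

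Let $\gamma_{\rm hull}<\gamma'<\gamma$. By the law of large numbers, all but an $o(1)$ fraction of the memories satisfy $\sum_k\Lambda^*(\psi_{ik})<\gamma'd$. By (12), these are interior points of the hull.

**Part 2, construction.** Let $\gamma<\gamma_{\rm hull}$. By monotone convergence, we can choose distinct slopes $\theta_1,\dots,\theta_M$ such that the functions $g_j(u)=\theta_ju-\Lambda(\theta_j)$ satisfy

$$
\bar\gamma:=\mathbb E\max_jg_j(U)>\gamma .
$$

The maximizing index is almost surely unique. By dominated convergence,

$$
\iota(s):=\mathbb E\log\sum_je^{sg_j(U)}-s\bar\gamma\ \longrightarrow\ 0\qquad(s\to\infty).
$$

Choose $s$ large and then $\eta>0$ small, so that

$$
\iota(s)+2(s+1)\eta<\bar\gamma-\gamma. \tag{15}
$$

For each word $\mathbf j\in\{1,\dots,M\}^d$, let $\ell_{\mathbf j}(x)=\sum_kg_{j_k}(x_k)$. Apply Lemma 5 to these affine functions, with $\lambda=\nu=1$ and $I=[(\bar\gamma-2\eta)d,\ (\bar\gamma-\eta)d]$.

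**Part 2, margins.** The features of word $\mathbf j$ vanish outside the half-space

$$
W_{\mathbf j}=\{x:\ \ell_{\mathbf j}(x)>(\bar\gamma-2\eta)d\}.
$$

Since $\mathbb Ee^{\ell_{\mathbf j}(X)}=1$, this half-space has probability at most $e^{-(\bar\gamma-2\eta)d}$. With high probability, the number of words with $\psi_1\in W_{\mathbf j}$ is at most

$$
e^{-s(\bar\gamma-2\eta)d}\prod_k\sum_je^{sg_j(\psi_{1k})}=e^{(\iota(s)+2s\eta+o(1))d}.
$$

By (15) and a union bound, with high probability no other memory lies in any of these half-spaces. The ReLU part of $K(\psi_1,\psi_i)$ then vanishes for all $i\ne1$.

Also $\max_{\mathbf j}\ell_{\mathbf j}(\psi_1)\ge(\bar\gamma-\eta)d$ with high probability. So the ReLU part of $K(\psi_1,\psi_1)$ is at least $(\eta d)^3/3$. The linear part lowers the margin by at most $d$. Hence $\Delta_1\ge(\eta d)^3/3-d>0$ for large $d$. ∎

### B.4 Retrieval Time at Exponential Load

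**Theorem 5 (Retrieval time).** *Fix a scalar kernel $f$, $\beta>0$, and $0<\gamma<\Gamma(f,\beta)$. For every sufficiently small fixed radius $r$, the following bounds on $T_d$ hold with high probability.*

1. *If $f$ is affine, then $T_d=1$. If $f$ has order $p>1$, then $T_d\le\log_pd+O(1)$.*
2. *Let $f$ be smooth and not affine on $[-1,1]$, with $|\rho|<1$ there. Then*
$$
T_d=\begin{cases}\Theta(d),&\rho\not\equiv0\text{ on }[-1,1],\\ \log_2d+O(1),&\rho\equiv0\text{ and }q'''\not\equiv0\text{ on }[-1,1],\\ \log_3d+O(1),&\text{otherwise.}\end{cases}
$$
3. *If a kernel in part 2 is certified and has $\Gamma(f,\beta)>\gamma_{\rm lin}$, then $T_d=\Theta(d)$. In contrast, some certified $C^{1,1/2}$ scalar kernel has $\Gamma(f,1)>\gamma_{\rm lin}$ and $T_d\le\log_2d+O(1)$.*

*Proof.* **Step 1: Reduction to one memory.** Let $s\in(0,\beta]$ attain the maximum in (3), and put $m_j=K(\psi_1,\psi_1)-K(\psi_1,\psi_j)$. By the law of large numbers, the conditional expectation of $\sum_{j\ne1}e^{-sm_j}$ given $\psi_1$ is at most $e^{-(5c+o(1))d}$ with high probability. By Markov's inequality, the sum itself is at most $e^{-4cd}$ with high probability. Every $m_j$ is then positive, so the same bound holds with $\beta$ in place of $s$.

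Moving the query within the cube $\|\varphi-\psi_1\|_\infty\le r$ changes each logit by $O(rd)$. For small $r$, the other memories therefore have total weight at most $e^{-3cd}$ throughout the cube. The derivative $\partial_tK_f$ is locally bounded and the scalar inverse field is Lipschitz. With $\zeta=e^{-cd}$ and $d$ large, it follows that

$$
\|\Phi(\varphi)-\Phi_{\psi_1}(\varphi)\|_\infty\le\zeta^2 \tag{16}
$$

on the cube. For affine $f$, we have $\Phi_{\psi_1}\equiv\psi_1$, so $T_d=1$.

**Step 2: Upper bounds.** Suppose that $|\Phi_u(u+\delta)-u|\le C|\delta|^p$ for $|u|\le1$ and $|\delta|\le r$. Suppose also that $C'r^{p-1}<1$ for some $C'>C$. For small $r$, this holds if $f$ has order $p>1$. It holds with $p=1$ if $f$ is smooth and $|\rho|<1$ on $[-1,1]$.

Define $y_0=r$ and $y_{n+1}=C'y_n^p$. For large $d$,

$$
C\max(y_n,\zeta)^p+\zeta^2\le(C/C'+\zeta)\max(y_{n+1},\zeta)\le\max(y_{n+1},\zeta).
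$$

By (16) and induction, the error after $n$ updates is at most $\max(y_n,\zeta)$. In particular, the iterates stay in the cube. The sequence $y_n$ reaches $\zeta$ after $\Theta(d)$ steps if $p=1$, and after $\log_pd+O(1)$ steps if $p>1$. This proves part 1.

**Step 3: Smooth kernels.** The coefficient of $\delta^j/j!$ in the Taylor expansion of $e(u+\delta,u)$ is $a_j(u)=\langle f(u),f^{(j+1)}(u)\rangle$. On $[-1,1]$, differentiation gives:

- $a_1=\rho\,q''$.
- If $a_1\equiv0$, then $a_2=-\langle f',f''\rangle=-q'''/2$.
- If also $a_2\equiv0$, then $a_3=-\langle f',f'''\rangle=\|f''\|^2$, which is not identically zero.

Let $p\in\{1,2,3\}$ be the first index with $a_p\not\equiv0$. Uniformly for $|u|\le1$,

$$
\Phi_u(u+\delta)-u=\frac{a_p(u)}{p!\,q''(u)}\,\delta^p+O(|\delta|^{p+1}).
$$

Step 2 gives the upper bounds in part 2.

For the lower bounds, choose an interval on which $|a_p|$ is bounded away from zero. For $u$ in this interval and small $r$, there is $c_0>0$ with

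$$
|\Phi_u(u+\delta)-u|\ge2c_0|\delta|^p\qquad(|\delta|\le r).
$$

With high probability, some coordinate of $\psi_1$ lies in the interval. Displace that coordinate by $r$, and define $y_0'=r$ and $y_{n+1}'=c_0(y_n')^p$. By (16) and induction, its error after $n$ updates is at least $y_n'$, as long as $y_n'\ge\zeta^2$. This gives the matching lower bounds.

**Step 4: Smooth certified kernels.** Suppose $f$ is certified and $\rho\equiv0$ on $[-1,1]$. By Lemma 2, the local field on this interval has the form $Au+a$ with $A>0$. Convexity gives

$$
K_f(u,u)-K_f(u,v)\le(Au+a)(u-v)\qquad(|u|,|v|\le1).
$$

The expression in (3) is therefore at most $sA/3-\mathbb E\Lambda(sAU+sa)$. Since $\Lambda$ is even and convex and $U$ is symmetric, this is at most $sA/3-\mathbb E\Lambda(sAU)\le\gamma_{\rm lin}$. So $\Gamma>\gamma_{\rm lin}$ forces $\rho\not\equiv0$, and then $T_d=\Theta(d)$.

**Step 5: A fast kernel beyond the affine threshold.** For $0<\delta<1$, set

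$$
K_f(u,v)=\lambda_*uv+\nu\,G(u,v),\qquad G(u,v)=\int_{1-\delta}^1(u-t)_+(v-t)_+\,dt .
$$

By Lemma 5, this kernel is certified, of class $C^{1,1/2}$, and of order $2$. At $s=1$ and $\nu=0$, the expression in (3) equals $\gamma_{\rm lin}$. Its derivative in $\nu$ there is

$$
\mathbb EG(U,U)-\mathbb E\big[G(U,V)\,e^{\lambda_*UV-\Lambda(\lambda_*U)}\big]\ \ge\ \frac{\delta^4}{24}-e^{\lambda_*}\frac{\delta^5}{80}.
$$

This is positive for small $\delta$. Hence $\Gamma(f,1)>\gamma_{\rm lin}$ for small $\nu>0$, and part 1 gives $T_d\le\log_2d+O(1)$. ∎

**Remark (S-Hop).** The correction (5) lowers no pairwise margin, so it does not lower $\Gamma$. At every load $0<\gamma<\Gamma(f,\beta)$ for S-Hop, the original kernel needs $\Theta(d)$ updates, and the accelerated kernel reaches the same accuracy in at most $\log_2d+O(1)$.
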